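\documentclass{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\HH}{\mathbb H}
\newcommand{\D}{\mathcal D}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{\textbf{A Compact Dictionary on Which No Choice of Relaxation Parameters Improves the Exponent $1/2$}}
\author{Claude}
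\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The pure, relaxed, power-relaxed and line-search greedy algorithms in a Hilbert space all have the form $G_m=a_mG_{m-1}+b_mg_m$, where $g_m$ is an atom best correlated with the residual. On the convex hull of the dictionary, suitable parameters give the error $O(m^{-1/2})$. We construct a compact dictionary with exponentially decaying Kolmogorov widths, and a target equal to the average of three atoms, for which this exponent cannot be improved. With exact greedy selection, every choice of real parameters, even one made with full knowledge of the problem, gives an error of at least $m^{-1/2-o(1)}$ for infinitely many $m$, and for all $m$ if $|a_m|\le1$ throughout. The Orthogonal Greedy Algorithm converges exponentially on the same example. For $|a_m|\le 1$ and a dictionary depending on $m$, the lower bound $1/(20\sqrt m)$ holds already in $\R^4$. Finally, for shallow ReLU$^k$ networks on the ball and any smooth target other than a polynomial of degree at most $k$, no recursion of this form has error $O(m^{-1-\delta})$ with $\delta>0$, and none satisfying a sufficient-decrease condition has error $O(m^{-1/2-\delta})$.
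\end{abstract}

\section{Introduction}

A greedy algorithm approximates an element of a Hilbert space by adding one atom of a dictionary at a time. The cheapest such algorithms store only the current approximant: they multiply it by a scalar and add a multiple of the atom best correlated with the residual. The Pure Greedy Algorithm omits the multiplication and can be slow \cite{DT,KS}. The Relaxed Greedy Algorithm takes a convex combination with weight $1/m$ and reaches the error $2/\sqrt m$ on the convex hull of the dictionary \cite{DT}; see also \cite{J}.

Many other rules for the two scalars have been proposed \cite{BCDD,Pe,T}. García \cite{G} replaced $1/m$ by $1/m^\alpha$ and asked whether some $\alpha>1$ gives a faster rate. Berná and García \cite{BG} showed that such powers can prevent convergence. They also analyzed exact line search, for which they again obtained the order $m^{-1/2}$.

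This order is called optimal because, for the canonical basis of $\R^{2m}$, even the best $m$-term approximation is no better. That argument does not apply to dictionaries of small metric entropy, such as those of shallow neural networks. There the best $m$-term error is much smaller, and Siegel and Xu \cite{SX} proved that the Orthogonal Greedy Algorithm converges faster as well; see also \cite{LS}. That algorithm, however, stores all the selected atoms and solves a least squares problem at each step. One would like to know whether a good rule for the two scalars can also take advantage of compactness.

There are reasons to hope so. In finite dimension, the weight $1/m$ and line search both beat $m^{-1/2}$ at interior targets, and the weight $1/m$ does so in experiments with some kernel dictionaries \cite{BLO}. Geometric conditions that speed up the Frank--Wolfe algorithm, of which convex relaxation is a special case, are given in \cite{Po}. For gradient descent, a change of step sizes alone gives a polynomial acceleration, provided that occasional very long steps are allowed \cite{Y,AP}.

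We prove that in general the answer is negative, for all rules at once. On one dictionary with exponentially decaying widths, and for one target, no real parameters improve the exponent $1/2$, whereas orthogonal projection converges exponentially. The parameters may be negative, unbounded, or chosen with knowledge of the whole future trajectory.

To our knowledge, the earlier lower bounds of this order are of two kinds. Those valid for all parameters are sparsity or oracle bounds, in which the dimension grows with the number of steps \cite{DT,Ja,BG,GL}. They bind the Orthogonal Greedy Algorithm too. Those valid in a fixed dimension concern a particular rule, as in the zigzagging results for line search of Canon and Cullum \cite{CC} and Wolfe \cite{W}; see \cite{H} for a recent analysis on the disc, where the rate is different. Our proof rests on a nonlinear function that is almost constant along the \emph{entire line} through the residual in the direction of the greedy atom, so that the length of the step is irrelevant. The underlying curve is a rescaling of the symmetric moment curve studied by Barvinok and Novik \cite{BN} for other purposes.

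Section \ref{sec:main} contains the definitions and the statements. Section \ref{sec:four} treats the example in $\R^4$, and Section \ref{sec:proof} combines copies of it at different scales to prove the main theorem. Section \ref{sec:general} gives lower bounds for arbitrary dictionaries and applies them to neural networks.

\section{Notation and main results}\label{sec:main}

Throughout, $\HH$ is a real Hilbert space. A \emph{dictionary} is a set $\D=-\D$ of unit vectors, called atoms, whose span is dense. We write $A_1(\D)$ for its closed convex hull, $\R\D$ for the set of real multiples of atoms, and
\[
d_n(\D):=\inf_{\dim V\le n}\ \sup_{g\in\D}\dist(g,V)
\]
for its Kolmogorov widths, where $V$ ranges over linear subspaces. An atom $g$ is \emph{greedy for} $h\in\HH$ if $\langle h,g\rangle\ge\langle h,g'\rangle$ for all $g'\in\D$. Such an atom exists whenever $\D$ is compact. The unit circle of $\C$ is denoted by $\T$.

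\subsection{Two-term greedy sequences}

\begin{definition}\label{def}
A \emph{two-term greedy sequence} for $f\in\HH$ and $\D$ is a sequence of the form
\begin{equation}\label{rec}
G_0=0,\qquad G_m=a_mG_{m-1}+b_mg_m\quad(m\ge1),
\end{equation}
where $a_m,b_m\in\R$ and each $g_m\in\D$ is greedy for $f-G_{m-1}$ or for $f-a_mG_{m-1}$. The sequence is \emph{non-expansive} if $|a_m|\le1$ for all $m$.
\end{definition}

Nothing is assumed about how the parameters are chosen or how ties are broken. With exact selection, the following algorithms generate non-expansive sequences:
\begin{enumerate}
\item the Pure Greedy Algorithm (PGA), with any shrinkage or over-relaxation, and greedy expansions with prescribed coefficients \cite{T}, for all of which $a_m=1$;
\item the Relaxed Greedy Algorithm (RGA) of \cite{DT}, its power version from \cite{G} with $\alpha>0$, and its line-search version (CRGA) from \cite{BG};
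\item the algorithms of Jones \cite{J} and of Barron, Cohen, Dahmen and DeVore \cite{BCDD}, which use the second selection rule.
\end{enumerate}
The greedy algorithm with free relaxation \cite{T} and the rescaled PGA \cite{Pe} generate two-term greedy sequences in which $a_m$ may exceed $1$.

The Orthogonal Greedy Algorithm (OGA) is not of this form. Starting from $G_0^o=0$, it selects $g_m$ greedy for $f-G^o_{m-1}$ and defines $G^o_m$ as the orthogonal projection of $f$ onto the span of $g_1,\dots,g_m$.

\subsection{Compact dictionaries}

The following question extends the one in \cite{G}. It allows arbitrary parameters and considers only very favorable dictionaries.

\begin{question}\label{q}
Suppose that $d_n(\D)$ decays exponentially and that $f\in A_1(\D)$. Must there exist $\delta>0$ and a two-term greedy sequence with $\|f-G_m\|=O(m^{-1/2-\delta})$?
\end{question}

Our main result shows that the answer is no.

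\begin{theorem}\label{main}
There exist a compact dictionary $\D$ in a separable Hilbert space with $d_n(\D)\le 2^{1-n/4}$, an element $f\in A_1(\D)$, and constants $c,C>0$ with the following properties.
\begin{enumerate}
\item Every two-term greedy sequence for $f$ and $\D$ satisfies
\begin{equation}\label{lower}
\|f-G_m\|\ \ge\ c\,m^{-1/2}\,e^{-3\sqrt{\log m}}
\end{equation}
for infinitely many $m$.
\item Every non-expansive two-term greedy sequence satisfies \eqref{lower} for all $m\ge1$.
\item The OGA satisfies $\|f-G^o_m\|\le C\,2^{-m/20}$ for all $m$.
\end{enumerate}
The example can be chosen so that $f$ is the average of three atoms. Alternatively, it can be chosen so that $\D=\pm\Phi([0,1]\times\T)$ for a $C^\infty$ map $\Phi$.
\end{theorem}

Since the RGA has error at most $2/\sqrt m$, the best exponent attainable by two-term greedy sequences on these examples is exactly $1/2$. Thus small widths, even together with a sparse target or a smooth parametrization, do not guarantee any improvement. Proposition \ref{variants} gives versions for other rates of decay of the widths.

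\subsection{Dimension four}

If the dictionary may depend on $m$, non-expansive sequences obey a lower bound with no loss at all. The corresponding example in \cite{BG} has dimension $2m$.

\begin{theorem}\label{thfour}
For every $m\ge1$ there exist a compact dictionary in $\R^4$ and an average $f$ of three of its atoms such that every non-expansive two-term greedy sequence satisfies
\[
\|f-G_m\|\ \ge\ \frac1{20\sqrt m}.
\]
\end{theorem}

\subsection{Arbitrary dictionaries and neural networks}

Weaker barriers hold for every dictionary, whatever the selection rule. We say that $(G_m)$ has \emph{sufficient decrease} if, for some $K>0$,
\begin{equation}\label{sd}
\|G_m-G_{m-1}\|^2\le K\bigl(\|f-G_{m-1}\|^2-\|f-G_m\|^2\bigr),\qquad m\ge1.
\end{equation}
This holds with $K=1$ whenever $G_m$ is the point nearest to $f$ in a convex set containing $G_{m-1}$. In particular, it holds for the PGA, the CRGA and free relaxation.

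\begin{theorem}\label{thgeneral}
Let $\D$ be a dictionary. Suppose that $\dist(f,\R\D)>0$ and that $f$ cannot be written as $\sum_i c_ih_i$ with $h_i\in\D$ and $\sum_i|c_i|<\infty$. Let $(G_m)$ satisfy \eqref{rec} with arbitrary atoms and arbitrary real parameters. Then
\[
\sum_{m\ge1}\|f-G_m\|=\infty .
\]
If $(G_m)$ has sufficient decrease, then also $\sum_{m\ge1}m^{-1/2}\|f-G_m\|=\infty$.
\end{theorem}

\begin{corollary}\label{relu}
Let $\Omega$ be the open unit ball of $\R^d$, let $k\ge1$ be an integer, and let $\D\subset L^2(\Omega)$ consist of the normalizations of the nonzero functions
\[
\pm\max\{\omega\cdot x+t,0\}^k,\qquad |\omega|=1,\quad |t|\le2 .
\]
Then the conclusions of Theorem \ref{thgeneral} hold for every $f\in C^{k+1}(\Omega)\cap L^2(\Omega)$ that is not a polynomial of degree at most $k$.
\end{corollary}

For comparison, the OGA run on the unnormalized neurons has error $O(m^{-\frac12-\frac{2k+1}{2d}})$ for every $f$ in their variation space \cite{SX}. On the targets of Corollary \ref{relu}, no recursion \eqref{rec} with sufficient decrease reaches that rate. When $2k+1>d$, no recursion \eqref{rec} reaches it at all.

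\section{Proof of Theorem \ref{thfour}}\label{sec:four}

We identify $\R^4$ with $\C^2$, with the inner product $\langle(y,z),(y',z')\rangle=\operatorname{Re}(y\overline{y'}+z\overline{z'})$. For $0<\eps\le1$, set
\[
v_\eps(\zeta):=\frac{(\zeta,\eps\zeta^3)}{\sqrt{1+\eps^2}}\quad(\zeta\in\T),\qquad \mathcal C_\eps:=v_\eps(\T).
\]
The curve $\mathcal C_\eps$ is a compact dictionary of $\R^4$, and $v_\eps(-\zeta)=-v_\eps(\zeta)$. Averaging over the cube roots of unity gives
\begin{equation}\label{target}
u_\eps:=\frac{(0,\eps)}{\sqrt{1+\eps^2}}=\frac13\sum_{\zeta^3=1}v_\eps(\zeta).
\end{equation}

Define $W:\C\to\C$ by $W(Re^{i\theta})=Re^{3i\theta}$ for $R\ge0$. This map is continuous, and its differential has norm $3$ away from the origin, so it is $3$-Lipschitz. Also, $|W(y)|=|y|$, and $W(sy)=sW(y)$ for every real $s$. We set
\[
\Psi_\eps(y,z):=z-\eps W(y).
\]
For $h\in\C^2$, $s\in\R$ and $\beta\in\C$, we have
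\begin{equation}\label{psi}
\Psi_\eps(sh)=s\Psi_\eps(h),\qquad \Psi_\eps\bigl(h+(0,\beta)\bigr)=\Psi_\eps(h)+\beta,\qquad |\Psi_\eps(h)|\le\sqrt2\,\|h\| .
\end{equation}
The zero set of $\Psi_\eps$ is the cone $\R\mathcal C_\eps$. In particular, $h-(0,\Psi_\eps(h))$ lies in this cone, so that
\begin{equation}\label{cone}
\dist(h,\R\mathcal C_\eps)\le|\Psi_\eps(h)| .
\end{equation}
The next lemma is the key to all our constructions.

\begin{lemma}\label{key}
If $g\in\mathcal C_\eps$ is greedy for $h\in\C^2$, then
\[
|\Psi_\eps(h+bg)-\Psi_\eps(h)|\le18\eps^2\,|\Psi_\eps(h)|\qquad\text{for every }b\in\R .
\]
\end{lemma}

\begin{proof}
Write $g=v_\eps(\zeta)$ and $(y,z):=h-\langle h,g\rangle g$. The dictionary is symmetric and $g$ is greedy, so $\langle h,g\rangle g$ is a point of $\R\mathcal C_\eps$ nearest to $h$. By \eqref{cone},
\[
|z|\le\|(y,z)\|\le|\Psi_\eps(h)| .
\]

Consider the tangent vector $(i\zeta,3i\eps\zeta^3)$ of the curve at $g$. It is orthogonal to $g$. It is also orthogonal to $h$, because $g$ maximizes $\langle h,\cdot\rangle$ on the curve. Hence $(y,z)$ is orthogonal both to $g$ and to this tangent vector, which means that
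\[
\operatorname{Re}(y\bar\zeta)=-\eps\operatorname{Re}(z\bar\zeta^3),\qquad
\operatorname{Im}(y\bar\zeta)=-3\eps\operatorname{Im}(z\bar\zeta^3).
\]
Therefore $|y|\le3\eps|z|\le3\eps|\Psi_\eps(h)|$.

Every point of the line $h+\R g$ has the form $(y+s\zeta,\,z+s\eps\zeta^3)$ with $s\in\R$. Since $W(s\zeta)=s\zeta^3$,
\[
\bigl|\Psi_\eps(y+s\zeta,\,z+s\eps\zeta^3)-z\bigr|
=\eps\,|W(y+s\zeta)-W(s\zeta)|\le3\eps|y|\le9\eps^2|\Psi_\eps(h)| .
\]
We apply this to the two points $h$ and $h+bg$ and use the triangle inequality.
\end{proof}

As a consequence, the parameters $b_m$ disappear from the problem.

\begin{lemma}\label{scalar}
Let $f=(0,\beta)$ with $\beta>0$, and let $(G_m)$ be a two-term greedy sequence for $f$ and $\mathcal C_\eps$. Put $X_m:=\Psi_\eps(G_m)/\beta\in\C$ and $\kappa:=18\eps^2$. Then $X_0=0$, and the following hold.
\begin{enumerate}
\item $\|f-G_m\|\ge\beta\,|1-X_m|/\sqrt2$.
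\item For every $m\ge1$ there is $t_m\in\{1,a_m\}$ such that
\begin{equation}\label{step}
|X_m-a_mX_{m-1}|\le\kappa\,|t_m-a_mX_{m-1}| .
\end{equation}
\item If the sequence is non-expansive and $54m\eps^2\le1$, then $\|f-G_m\|\ge2\beta/5$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{psi},
\begin{equation}\label{flip}
\Psi_\eps(f-G)=\beta-\Psi_\eps(G)\qquad\text{for every }G\in\C^2 .
\end{equation}
Together with the inequality in \eqref{psi}, this proves the first assertion.

If $g_m$ is greedy for $f-a_mG_{m-1}$, then Lemma \ref{key} applied to this vector and \eqref{flip} give \eqref{step} with $t_m=1$. Suppose instead that $g_m$ is greedy for $f-G_{m-1}$. If $a_m=0$, then $G_m\in\R\mathcal C_\eps$, so $X_m=0$ and \eqref{step} is trivial. Otherwise, Lemma \ref{key} and \eqref{flip} give
\[
\Bigl|\Psi_\eps\Bigl(G_{m-1}+\frac{b_m}{a_m}g_m\Bigr)-\Psi_\eps(G_{m-1})\Bigr|\le\kappa\beta\,|1-X_{m-1}| .
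\]
Multiplying by $|a_m|/\beta$ and using homogeneity, we obtain \eqref{step} with $t_m=a_m$.

For a non-expansive sequence, \eqref{step} implies $1+|X_m|\le(1+\kappa)(1+|X_{m-1}|)$. If $m\kappa\le1/3$, it follows that $|X_m|\le e^{1/3}-1<2/5$. The first assertion then gives $\|f-G_m\|\ge3\beta/(5\sqrt2)\ge2\beta/5$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thfour}]
Take $\eps=(54m)^{-1/2}$, the dictionary $\mathcal C_\eps$, and $f=u_\eps$. By \eqref{target}, $f$ is the average of three atoms, and $f=(0,\beta)$ with $\beta=(54m+1)^{-1/2}$. Lemma \ref{scalar} gives
\[
\|f-G_m\|\ge\frac{2}{5\sqrt{55m}}\ge\frac1{20\sqrt m}.\qedhere
\]
\end{proof}

\begin{remark}
The same example shows that long steps cannot accelerate the PGA in the way that they accelerate gradient descent. Let $f=u_\eps$, $18\eps^2<1$ and $a_m=1$ for all $m$. By \eqref{step}, every choice of $(b_m)$ gives
\[
\|f-G_m\|\ge(1-18\eps^2)^m\,\|f\|/\sqrt2 .
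\]
On the other hand, the mean of $\langle h,v_\eps(\zeta)\rangle^2$ over $\T$ is at least $\eps^2\|h\|^2/4$. Hence the ordinary PGA already has error at most $(1-\eps^2/4)^{m/2}\|f\|$.
\end{remark}

\section{Proof of Theorem \ref{main}}\label{sec:proof}

With unrestricted $a_m$, inequality \eqref{step} gives no obstruction on a single curve, since a tiny value of $X_{m-1}$ can be multiplied up to $1$. We therefore use infinitely many curves, which all share the same $a_m$. A curve on which the approximation is already accurate keeps the products of the $a_m$ under control, and so prevents this amplification on the later curves.

Let $\eps_0=1$ and $0<\eps_j\le\eps_{j-1}/2$ for $j\ge1$. Let
\[
\HH=\HH_0\oplus\HH_1\oplus\HH_2\oplus\cdots
\]
be an orthogonal sum with $\HH_j=\C^2$ for $j\ge1$, and let $P_j$ be the projection onto $\HH_j$. We consider a dictionary $\D$ of $\HH$ and an element $f$ satisfying two conditions for every $j\ge1$.
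\begin{enumerate}
\item[(H1)] If $g\in\D$ is greedy for $h$, then $P_jg$ is a real multiple of an atom of $\mathcal C_{\eps_j}$ that is greedy for $P_jh$.
\item[(H2)] $P_jf=(0,\beta_j)$ with $\beta_j>0$.
\end{enumerate}
By (H1), if $(G_m)$ is a two-term greedy sequence for $f$ and $\D$, then $(P_jG_m)_m$ is one for $P_jf$ and $\mathcal C_{\eps_j}$, with the same parameters $a_m$.

\begin{proposition}\label{blocks}
Assume \textup{(H1)} and \textup{(H2)}, and let $(G_m)$ be a two-term greedy sequence for $f$ and $\D$. For infinitely many $m$ there is $j\ge1$ such that
\begin{equation}\label{pair}
720\,m\,\eps_{j-1}^2\ge1\qquad\text{and}\qquad\|f-G_m\|\ge\beta_j/8 .
\end{equation}
If the sequence is non-expansive, such a $j$ exists for every $m\ge1$.
\end{proposition}

\begin{proof}
In the non-expansive case, take the least $j\ge1$ with $54m\eps_j^2\le1$. Then $54m\eps_{j-1}^2>1$, and \eqref{pair} follows from the third assertion of Lemma \ref{scalar}.

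For the general case, put
\[
X_m^{(j)}:=\frac{\Psi_{\eps_j}(P_jG_m)}{\beta_j},\qquad \kappa_j:=18\eps_j^2,\qquad T_j:=\Bigl\lfloor\frac1{20\kappa_j}\Bigr\rfloor .
\]
We claim that for infinitely many $j$ there is $m\in[T_{j-1},T_j]$ with $|1-X^{(j)}_m|>1/5$. This is enough. Indeed, for such a pair Lemma \ref{scalar} gives $\|f-G_m\|\ge\beta_j/(5\sqrt2)\ge\beta_j/8$, and for large $j$ we have $m\ge T_{j-1}\ge1/(720\eps_{j-1}^2)$.

Suppose that the claim fails. Then there is $j_0\ge2$ with $\kappa_{j_0}\le1/10$ such that
\begin{equation}\label{contra}
\tfrac45\le|X_m^{(j)}|\le\tfrac65\qquad\text{whenever }j\ge j_0\text{ and }T_{j-1}\le m\le T_j .
\end{equation}

\medskip
\noindent\emph{Step 1.} We bound the products of the $a_m$ between $T_{j-1}$ and $T_j$. Fix $j\ge j_0$ and $T_{j-1}<m\le T_j$, and write $x=|X^{(j)}_{m-1}|$ and $x'=|X^{(j)}_m|$. By \eqref{step},
\[
|a_m|x\le x'+\kappa_j\bigl(1+|a_m|+|a_m|x\bigr).
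\]
By \eqref{contra}, $1+|a_m|\le\frac54(x'+|a_m|x)$. Hence
\[
|a_m|\le\frac{1+\frac54\kappa_j}{1-\frac94\kappa_j}\cdot\frac{x'}{x}\le(1+5\kappa_j)\,\frac{x'}{x}.
\]
The quotients $x'/x$ telescope. Setting $A(k,l):=\prod_{k<m\le l}|a_m|$, we obtain
\begin{equation}\label{amp}
A(k,l)\le e^{5\kappa_jT_j}\cdot\frac32\le\frac32\,e^{1/4}<2\qquad(T_{j-1}\le k\le l\le T_j).
\end{equation}
In particular, $|a_m|\le2$ for all $m>M:=T_{j_0-1}$.

\medskip
\noindent\emph{Step 2.} We follow the $J$-th component, for $J>j_0$, up to the time $N:=T_{J-1}$. By \eqref{step},
\begin{equation}\label{deep}
|X_m^{(J)}|\le(1+\kappa_J)\,|a_m|\,|X_{m-1}^{(J)}|+\kappa_J\max\{1,|a_m|\}.
\end{equation}
Since $X_0^{(J)}=0$ and $\kappa_J\le1$, we have $|X_M^{(J)}|\le B\kappa_J$, where $B$ depends on $a_1,\dots,a_M$ but not on $J$. Iterating \eqref{deep} from $M$ to $N$ yields
\[
|X_N^{(J)}|\le(1+\kappa_J)^N\Bigl(A(M,N)\,B\kappa_J+2\kappa_J\sum_{m=M+1}^{N}A(m,N)\Bigr).
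\]
By \eqref{amp}, $A(m,N)\le2^{J-j}$ whenever $j_0\le j<J$ and $T_{j-1}\le m\le T_j$. Moreover, $\kappa_JT_j\le4^{j-J}/20$. In particular, $(1+\kappa_J)^N\le e^{1/80}\le2$. Therefore
\[
|X_N^{(J)}|\le2\Bigl(2^JB\kappa_J+\frac1{10}\sum_{j=j_0}^{J-1}2^{j-J}\Bigr)\le2^{J+1}B\kappa_J+\frac15 .
\]
Since $\kappa_J\le18\cdot4^{-J}$, the right-hand side tends to $1/5$ as $J\to\infty$. But \eqref{contra}, with $j=J$ and $m=N$, gives $|X_N^{(J)}|\ge4/5$. This contradiction proves the claim.
\end{proof}

For the OGA we use the following estimate. It is a simple instance of the volume arguments in \cite{DPW,SX,LS}, and we prove it for completeness.

\begin{lemma}\label{oga}
If $\D$ is a compact dictionary and $f\in A_1(\D)$, then $\|f-G^o_{2n}\|\le\sqrt{2n\,d_n(\D)}$ for all $n\ge1$.
\end{lemma}

\begin{proof}
Let $r_k=f-G_k^o$, and let $\delta_k$ be the distance from $g_k$ to the span of $g_1,\dots,g_{k-1}$. Since $r_{k-1}$ is orthogonal to that span and $f\in A_1(\D)$,
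\[
\|r_{k-1}\|^2=\langle r_{k-1},f\rangle\le\langle r_{k-1},g_k\rangle\le\|r_{k-1}\|\,\delta_k .
\]
The errors are nonincreasing, so $\|r_{2n}\|^{2n}\le\delta_1\cdots\delta_{2n}$. This product equals the product of the singular values of the operator $\R^{2n}\to\HH$ with columns $g_1,\dots,g_{2n}$. All of them are at most $\sqrt{2n}$, and the $n$ smallest are at most $\sqrt{2n}\,d_n(\D)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Take $\eps_j=2^{-j^2}$, and regard $v_{\eps_j}(\zeta)$ and $u_{\eps_j}$ as elements of $\HH_j$.

\medskip
\noindent\emph{Step 1: the example with a sparse target.} Let $\HH_0=\{0\}$. For positive numbers $\rho_j$ with $\sum_j\rho_j^2=1$, define
\begin{equation}\label{product}
\D:=\Bigl\{\sum_{j\ge1}\rho_j\,v_{\eps_j}(\zeta_j):\ \zeta_j\in\T\Bigr\},\qquad f:=\sum_{j\ge1}\rho_j\,u_{\eps_j}.
\end{equation}
The set $\D$ is symmetric and consists of unit vectors. It is compact, being a continuous image of $\T^{\mathbb N}$. Changing the sign of a single $\zeta_j$ shows that its span contains $\HH_j$, so $\D$ is a dictionary.

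Maximizing a linear functional over $\D$ amounts to maximizing over each $\zeta_j$ separately, which gives (H1). Condition (H2) holds with $\beta_j=\rho_j\eps_j(1+\eps_j^2)^{-1/2}$. By \eqref{target}, $f$ is the average of the three atoms for which all the $\zeta_j$ equal the same cube root of unity. Finally,
\begin{equation}\label{width}
d_{4n}(\D)^2\le\sum_{j>n}\rho_j^2 .
\end{equation}
We choose $\rho_j=\sqrt3\cdot2^{-j}$. Then $d_{4n}(\D)\le2^{-n}$ and $\beta_j\ge2^{-j}\eps_j$.

\medskip
\noindent\emph{Step 2: the smoothly parametrized example.} Let $\HH_0=\R e$ with $\|e\|=1$, and define
\[
\D:=\bigl\{\pm\bigl(\cos\theta\;e+\sin\theta\;v_{\eps_j}(\zeta)\bigr):\ j\ge1,\ 0\le\theta\le2^{-j},\ \zeta\in\T\bigr\},\qquad
f:=\sum_{j\ge1}2^{-j}\sin(2^{-j})\,u_{\eps_j}.
\]
Fix a smooth surjection $\chi:[0,1]\to[0,1]$ that vanishes near both endpoints. Put $\Phi(0,\zeta)=e$ and, for $\frac1{j+1}\le s\le\frac1j$,
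\[
\Phi(s,\zeta):=\cos\theta\;e+\sin\theta\;v_{\eps_j}(\zeta),\qquad \theta=2^{-j}\chi\bigl(j(j+1)s-j\bigr).
\]
On this strip the derivatives of $\Phi-e$ of order $k$ are $O(j^{2k}2^{-j})$. Hence $\Phi$ is $C^\infty$, and $\D=\pm\Phi([0,1]\times\T)$ is compact. Its span contains $e$ and every $\HH_j$, and $d_{4n+1}(\D)\le2^{-n-1}$.

An atom has a nonzero component in at most one $\HH_j$ with $j\ge1$. If the atom is greedy and has such a component, then its parameter $\zeta$ is optimal when the sign, $j$ and $\theta$ are held fixed. This gives (H1). Condition (H2) holds with $\beta_j\ge4^{-j}\eps_j/2$. The vector $\sin(2^{-j})v_{\eps_j}(\zeta)$ is the average of the two atoms $\pm\cos(2^{-j})e+\sin(2^{-j})v_{\eps_j}(\zeta)$. Hence $f\in A_1(\D)$, by \eqref{target} and $\sum_j2^{-j}=1$.

\medskip
\noindent\emph{Step 3: the estimates.} In both examples, $d_n(\D)\le2^{1-n/4}$ and
\[
\beta_j\ge\tfrac12\,4^{-j}\eps_j=2^{-4j}\eps_{j-1}.
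\]
Let $(m,j)$ satisfy \eqref{pair}. Then $\eps_{j-1}\ge(720m)^{-1/2}$, that is, $4^{(j-1)^2}\le720m$. Consequently
\[
4(j-1)\log2\le\sqrt{8\log2}\,\sqrt{\log(720m)}\le3\sqrt{\log m}+3\sqrt{\log720}.
\]
Thus $\|f-G_m\|\ge\beta_j/8\ge c\,m^{-1/2}e^{-3\sqrt{\log m}}$ with an absolute constant $c>0$. The first two assertions now follow from Proposition \ref{blocks}. The third follows from Lemma \ref{oga}, which gives $\|f-G_m^o\|=O(\sqrt m\,2^{-m/16})$.
\end{proof}

Other choices of $\rho_j$ and $\eps_j$ change the balance between the widths and the factor lost in \eqref{lower}.

\begin{proposition}\label{variants}
In each of the following statements, $\D$ is a compact dictionary and $f$ is the average of three of its atoms.
\begin{enumerate}
\item For every $s>0$ there are $\D$ and $f$, with $d_n(\D)=O(n^{-s})$, for which the first two assertions of Theorem \ref{main} hold with the lower bound $c_s\,m^{-1/2}(\log(m+1))^{-s-1/2}$, where $c_s>0$.
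\item Let $(\omega_n)$ and $(\eta_m)$ be positive sequences decreasing to zero. There are $\D$ and $f$, with $d_n(\D)\le\omega_n$ for $n\ge4$, such that every non-expansive two-term greedy sequence satisfies $\|f-G_m\|\ge\eta_m\,m^{-1/2}$ for infinitely many $m$.
\end{enumerate}
\end{proposition}

\begin{proof}
We use \eqref{product} and \eqref{width}. For the first statement, take $\eps_j=2^{-j}$ and $\rho_j$ proportional to $j^{-s-1/2}$. If \eqref{pair} holds, then $j\le1+\log_4(720m)$ and $\beta_j\ge\rho_j\eps_{j-1}/3\ge\rho_j/(3\sqrt{720m})$, which gives the bound.

For the second, choose the $\rho_j$ so that $\sum_{j>n}\rho_j^2\le\omega_{4n+3}^2$ for all $n\ge1$. Then choose integers $m_j\ge1$ with $m_{j+1}\ge4m_j$ and $\eta_{m_j}\le\rho_j/20$, and put $\eps_j=(54m_j)^{-1/2}$. Lemma \ref{scalar} in the $j$-th component gives $\|f-G_{m_j}\|\ge\rho_j/(20\sqrt{m_j})$.
\end{proof}

\section{Lower bounds for arbitrary dictionaries}\label{sec:general}

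The proofs in this section show that fast convergence forces the steps to be summable. This idea goes back to Canon and Cullum \cite{CC} and Wolfe \cite{W}. Summability of the steps is also the cause of the stagnation for $\alpha>1$ found in \cite{BG}.

\begin{proof}[Proof of Theorem \ref{thgeneral}]
Put $r_m=f-G_m$ and $\ell_m=\|G_m-G_{m-1}\|$. We first check that if either conclusion fails, then
\begin{equation}\label{length}
G_m\to f\qquad\text{and}\qquad\sum_m\ell_m<\infty .
\end{equation}
If $\sum_m\|r_m\|<\infty$, this follows from $\ell_m\le\|r_{m-1}\|+\|r_m\|$. Suppose instead that \eqref{sd} holds and $\sum_m m^{-1/2}\|r_m\|<\infty$. Then $\|r_m\|$ decreases to zero, and $\sum_i2^{i/2}\|r_{2^i}\|<\infty$ by monotonicity. By \eqref{sd} and the Cauchy--Schwarz inequality,
\[
\sum_{2^i<m\le2^{i+1}}\ell_m\le\sqrt{K2^i}\,\|r_{2^i}\| ,
\]
so \eqref{length} holds again.

Now assume \eqref{length}, and let $\delta=\dist(f,\R\D)>0$. For large $m$ we have $\dist(G_{m-1},\R\D)\ge\delta/2$. Since $G_m-G_{m-1}=(a_m-1)G_{m-1}+b_mg_m$, it follows that
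\[
|a_m-1|\le\frac{2\ell_m}{\delta},\qquad|b_m|\le\ell_m+|a_m-1|\,\|G_{m-1}\| .
\]
Hence $\sum_m|a_m-1|$ and $\sum_m|b_m|$ are finite. The products $\prod_{i<l\le m}a_l$ are therefore uniformly bounded and converge as $m\to\infty$. By dominated convergence in
\[
G_m=\sum_{i=1}^m\Bigl(b_i\prod_{i<l\le m}a_l\Bigr)g_i ,
\]
we obtain $f=\sum_ic_ig_i$ with $\sum_i|c_i|<\infty$. This contradicts the hypothesis on $f$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{relu}]
Write $\sigma_{\omega,t}(x)=\max\{\omega\cdot x+t,0\}^k$. We first show that $\R\D$ is closed. Suppose that $c_n\sigma_{\omega_n,t_n}$ converges in $L^2(\Omega)$, and pass to a subsequence along which $(\omega_n,t_n)\to(\omega,t)$. If $t>-1$, then $\sigma_{\omega,t}\ne0$, so $(c_n)$ is bounded and the limit is a multiple of $\sigma_{\omega,t}$. If $t\le-1$, the measures of the supports tend to zero, so the limit is $0$.

It therefore suffices to show that $f$ is not of the form $\sum_ic_ih_i$ with $h_i\in\D$ and $\sum_i|c_i|<\infty$. Suppose that it is. Fix $0<R<1$ and a multi-index $\nu$ of order $k+1$. The distribution $\partial^\nu\sigma_{\omega,t}$ equals $k!\,\omega^\nu$ times the surface measure on the hyperplane $\omega\cdot x+t=0$. It vanishes on $R\Omega$ unless $|t|<R$, and in that case $\|\sigma_{\omega,t}\|$ is bounded below by a positive constant depending only on $d$, $k$ and $R$.

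The measures $\partial^\nu h_i$ thus have uniformly bounded total variation on $R\Omega$. Hence, on $R\Omega$, the derivative $\partial^\nu f$ is a finite measure carried by countably many hyperplanes. It is also a continuous function, so it vanishes. As $R$ and $\nu$ were arbitrary, $f$ is a polynomial of degree at most $k$, which is a contradiction.
\end{proof}

We leave two questions open. For unrestricted $a_m$, we have proved \eqref{lower} only for infinitely many $m$, and we do not know whether some dictionary with exponentially decaying widths forces it for all $m$. For neural networks, Corollary \ref{relu} does not decide which exponents between $1/2$ and $1$ can be reached by two-term greedy sequences without sufficient decrease.

\end{document}
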